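# A SHORT PROOF OF THE DUALITY THEOREM FOR BEST APPROXIMATION BY p-CONVEX SETS WITH CONICAL RESTRICTIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $0<p<1$. A subset $Y$ of a real vector space is called *$p$-convex* when $py+(1-p)y'\in Y$ for all $y,y'\in Y$. Such sets belong to the class studied by J. W. Green and W. Gustin [4]. They need not contain any nondegenerate segment, as the rational numbers show for $p=\frac12$.

The distance from a point to a convex set has a classical dual expression (see [6], p. 136). N. P. Korneĭchuk, A. A. Ligun and V. G. Doronin [5] treated the case in which the error of approximation must lie in a given cone, and Ş. Cobzaş and I. Muntean [3] extended both results to $p$-convex sets.

To state their theorem, let $X$ be a real normed space, $Z$ a subspace of $X$, $Y\subset Z$, and $K$ a convex cone in $X$ with $0\in K$. Write $Z'$ for the algebraic dual of $Z$ and $Z^*$ for its topological dual. For $x\in Z$, $f\in Z'$ and $A\subset Z$, put

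$$d_K(x,Y)=\inf\{\|x-y\|: y\in Y,\ y-x\in K\},$$

$$|||f|||=\sup\{f(z): z\in Z\cap(-K),\ \|z\|\leqslant1\},\qquad \sigma_A(f)=\sup\{f(a):a\in A\}.$$

THEOREM 1.1 ([3], Theorem 3.3). *Suppose that $Y$ is $p$-convex, that $(z+K)\cap Y\neq\emptyset$ for every $z\in Z$, and that the restriction of $d_K(\cdot,Y)$ to $Z$ has a point of continuity. Then, for every $x\in Z$,*

$$d_K(x,Y)=\sup\{f(x)-\sigma_Y(f): f\in Z',\ |||f|||\leqslant1\}.\tag{1}$$

*If $d_K(x,Y)>0$, in particular if $x\notin\bar Y$, then the supremum is attained at some $f_0\in Z^*$ with $|||f_0|||=1$.*

The aim of this paper is to simplify the proof of this theorem. The only earlier proof of the full statement that we know is the original one. It shows that $d_K(\cdot,Y)$ is a $p$-convex function, supports its epigraph in $Z\times R$ by means of a theorem from [7], excludes vertical hyperplanes, and computes the conjugate function of $d_K(\cdot,Y)$ in two separate cases ([3], Lemma 3.4). Related later results, such as the Fenchel theorem for nearly convex functions [2] and the duality formula for gauge distances ([9], Theorem 4.3), also use conjugate functions and are stated in finite dimensions.

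We separate $x$, in the space $Z$ itself, from the set of points which are strictly nearer to $Y$ than $x$ is. This set is the sum of $Y$ and a truncated cone, so the separating inequality becomes (1) after one division. Neither the epigraph nor the conjugate function is needed, and no result on $p$-convex sets or functions is assumed.

Section 2 proves the required separation lemma. Section 3 gives the proof of Theorem 1.1 and its consequences. In Section 4 the same lemma yields the duality theorem of [3] for caverns.

The only result used without proof is the geometric form of the Hahn–Banach theorem:

THEOREM 1.2 (see [10], Theorem 3.4 (a)). *If $U$ is a nonvoid open convex subset of a real normed space $Z$ and $x\in Z\setminus U$, then there exists $f\in Z^*$ such that $f(u)<f(x)$ for all $u\in U$.*

**2. Separation of a point from a p-convex set.** Let $C$ be $p$-convex and $a,b\in C$. The map $w\mapsto pw+(1-p)b$ sends $C$ into itself. Applying it $n$ times to $a$, we get

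$$p^na+(1-p^n)b\in C\quad\text{for all } n\geqslant1.\tag{2}$$

LEMMA 2.1. *Let $C$ be a $p$-convex set with nonvoid interior in a real normed space $Z$, and let $x\in Z\setminus C$. Then there exists $f\in Z^*$, $f\neq0$, such that $\sigma_C(f)\leqslant f(x)$.*

*Proof.* Put $U=\operatorname{int}C$. We claim that

$$c+t(u-c)\in U\quad\text{whenever } c\in C,\ u\in U,\ 0<t\leqslant1.\tag{3}$$

By a translation we may take $c=0$. As $U$ is open, it contains the segment $[\lambda u,u]$, where $\lambda=1-p^n$ and $n$ is large enough. By (2), the open set $\lambda U$ lies in $C$, so $\lambda U\subset U$. Hence $U$ contains all the segments $[\lambda^{k+1}u,\lambda^ku]$, $k\geqslant0$, and this proves (3).

By (3), $U$ is convex and $C\subset\bar U$. The functional given by Theorem 1.2 therefore has the required properties. ∎

REMARK 2.2. The facts in this section are known, and we prove them so that the argument is complete. Relation (2) occurs in [3], in the proof of Proposition 2.7. Property (3) is contained in a result of A. Aleman ([1], Theorem 3.3), and Lemma 2.1 is a variant of the support theorem of I. Muntean [7].

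**3. Duality relations with conical restrictions.** Put

$$P=Z\cap(-K),\qquad B=\{b\in P:\|b\|<1\}.$$

The set $B$ is convex, and $\sigma_B(f)=|||f|||$ for every $f\in Z'$. The hypothesis that $(z+K)\cap Y\ne\emptyset$ for all $z\in Z$ means that $Z=Y+P$. In particular, $Y$ is nonvoid and $d_K(\cdot,Y)$ is finite on $Z$.

*Proof of Theorem 1.1.* Let $d=d_K(x,Y)$. If $f\in Z'$, $|||f|||\leqslant1$ and $y\in Y\cap(x+K)$, then $x-y\in P$, so that

$$f(x)-\sigma_Y(f)\leqslant f(x-y)\leqslant\|x-y\|.\tag{4}$$

Thus the supremum in (1) is at most $d$. If $d=0$, the functional $f=0$ gives equality.

Let $d>0$. For $r>0$ consider the set

$$C_r=\{z\in Z: d_K(z,Y)<r\}=Y+rB.$$

It is $p$-convex, being the sum of two $p$-convex sets. By the continuity hypothesis, $C_M$ has nonvoid interior in $Z$ for some $M>0$. Choose $y\in Y$ and $n\geqslant 1$ with $p^nM\leqslant d$. Relation (2), applied to $Y$, gives

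$$p^nC_M+(1-p^n)y\subset Y+p^nMB\subset C_d,$$

so $C_d$ also has nonvoid interior in $Z$. Since $x\notin C_d$, Lemma 2.1 provides a nonzero $f\in Z^*$ with

$$f(x)\geqslant\sigma_{Y+dB}(f)=\sigma_Y(f)+d\,|||f|||.\tag{5}$$

If $|||f|||$ were $0$, then $f\leqslant0$ on $P$, and by (5) the nonzero linear functional $f$ would be bounded above on $Y+P=Z$, which is impossible. Hence $0<|||f|||\leqslant\|f\|<\infty$. By (5), the functional $f_0=f/|||f|||$ satisfies $f_0(x)-\sigma_Y(f_0)\geqslant d$, and both assertions follow. ∎

REMARK 3.1. The model for this argument is the classical one for $K=X$, in which $Y$ is separated from an open ball centred at $x$ (see [6] and [3], Theorem 2.3). For a general cone, both $Y$ and $B$ may have void interior, which is why we look for interior points in their sum. The description of a distance through the sets $Y+rB$ is familiar from the theory of minimal time functions ([8], [9]). Continuity was used only to ensure that $d_K(\cdot,Y)$ is bounded above on some ball of $Z$.

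Theorems 2.3 and 2.4 of [3] are a special case, obtained here without the weak* compactness argument used there:

COROLLARY 3.2. *If $Y$ is a nonvoid $p$-convex subset of a real normed space $X$ and $x\in X$, then*

$$\inf\{\|x-y\|:y\in Y\}=\max\{f(x)-\sigma_Y(f): f\in X^*,\ \|f\|\leqslant1\}.$$

*If $x\notin\bar Y$, the maximum is attained at a functional of norm one.*

*Proof.* Take $Z=K=X$ in Theorem 1.1. Then $|||f|||=\|f\|$, and $d_K(\cdot,Y)$ is the ordinary distance function, which is continuous. When the distance is zero, the maximum is attained at $f=0$. ∎

The characterization of best approximation elements ([3], Corollaries 2.5 and 3.7) is the case of equality in (4):

COROLLARY 3.3. *Under the hypotheses of Theorem 1.1, let $x\in Z\setminus\bar Y$ and $y\in Y\cap(x+K)$. Then $\|x-y\|=d_K(x,Y)$ if and only if there exists $f\in Z^*$ such that: a) $|||f|||=1$; b) $f(x-y)=\|x-y\|$; c) $f(y)=\sigma_Y(f)$.*

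*Proof.* If $\|x-y\|=d_K(x,Y)$, then for $f=f_0$ the two ends of (4) are equal, which gives b) and c). Conversely, a), b), c) and (1) give $\|x-y\|=f(x)-\sigma_Y(f)\leqslant d_K(x,Y)$, and the opposite inequality holds by definition. ∎

Two examples explain the form of these statements.

EXAMPLE 3.4. In Theorem 1.1, the condition $x\notin\bar Y$, which is the one used in the proof in [3], cannot be read as $x\notin Y$. Take $X=Z=K=R$, $p=\frac12$, $x=\sqrt2$ and $Y=Q$, the set of rational numbers. Then $\sigma_Y(f)=\infty$ for every $f\neq0$, so only $f=0$ attains the supremum in (1).

EXAMPLE 3.5. The continuity hypothesis cannot simply be omitted. Let $a:R\to R$ be a $Q$-linear function with $a(1)=0$ and $a(\sqrt2)=1$. In the Euclidean plane $X=Z=R^2$ take

$$K=\{0\}\times[0,\infty[,\qquad Y=\{(s,t):t\geqslant|a(s)|\},\qquad x=(\sqrt2,-1).$$

The set $Y$ is $\frac12$-convex and meets every translate of $K$. It contains $Q\times[0,\infty[$, so $\bar Y$ is the closed upper half-plane. Hence the functionals bounded above on $Y$ are those of the form $f(s,t)=-\beta t$ with $\beta\geqslant0$, and for them $\sigma_Y(f)=0$ and $|||f|||=\beta$. The right side of (1) is therefore $1$, while $d_K(x,Y)=2$.

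Moreover, for the best approximation element $y=(\sqrt2,1)$, no functional satisfies a) and c) of Corollary 3.3. Thus the continuity hypothesis must also be understood in the necessity part of [3], Corollary 3.7.

**4. The duality relation for caverns.** In [3], a *$p$-cavern* is the complement of a bounded $p$-convex set with nonvoid interior. The duality relation for such sets ([3], Theorem 4.1), which extends a theorem of C. Franchetti and I. Singer, also follows directly from Lemma 2.1. Boundedness is not needed.

THEOREM 4.1. *Let $Y$ be a nonvoid subset of a real normed space $X$ such that $C=X\setminus Y$ is $p$-convex and has nonvoid interior. Then, for every $x\in C$,*

$$\inf\{\|x-y\|:y\in Y\}=\inf\{\sigma_C(f)-f(x): f\in X^*,\ \|f\|=1\}.$$

*Proof.* Denote the left side by $d$. We have $x+db\in C$ whenever $\|b\|<1$, so $\sigma_C(f)-f(x)\geqslant d$ for every $f$ of norm one. Conversely, for each $y\in Y$, Lemma 2.1 gives an $f$ of norm one with $\sigma_C(f)\leqslant f(y)$, whence $\sigma_C(f)-f(x)\leqslant\|y-x\|$. Taking the infimum over $y\in Y$ completes the proof. ∎
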